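# Decoupling Continuous-Time Periodic and Time-Varying Systems: A Dimension Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a necessary and sufficient condition for row-by-row decoupling of a continuous-time linear time-varying system by static, possibly nonregular, state feedback. Stability is not required. The coefficients and the gains belong to a differential field of characteristic zero, such as the real constants or the periodic meromorphic functions; in the latter case the gains may have poles. The condition is that two lists of integers satisfy finitely many dimension inequalities, and these do not change when the field is enlarged. Consequently, a time-invariant system that can be locally decoupled into chains of integrators by smooth periodic, time-varying, or nonlinear state feedback can be decoupled by constant linear feedback, with the same orders. We also obtain the least order of a decoupling dynamic state feedback. Examples show that periodic feedback is strictly more powerful than constant feedback once stability is imposed or time is discrete.**

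*Index Terms*— Decoupling, Morgan's problem, nonregular state feedback, periodic systems, time-varying systems.

## I. Introduction

Morgan's problem [1] asks for a static state feedback under which each output of a linear system is driven by its own input and by no other. For square time-invariant systems, the answer is the rank test of Falb and Wolovich [2]. The problem is much harder when there are spare inputs. These can be sacrificed in order to put hidden states of the system to work as a compensator.

For time-invariant systems, structural conditions were given in [3], shown in [4] not to cover every system, and developed further in [5]. Kučera [6] presented a general solution in terms of lists of integers. Vafiadis [7] proposed a search over the square systems that nonregular feedback can produce, and Xiao [8] a signal-flow-graph method. All these works concern constant gains.

For time-varying systems, the square case was treated in [9] and [10]. Nonlinear systems with one spare input were studied in [11]. Recently, Kučera [12] carried his method over to nonsquare discrete-time periodic systems, with stability, using a time-invariant representation and feedback of the same period as the system.

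This last work prompts two questions. The first is how to decouple a nonsquare periodic system in *continuous time*, where the cyclic representation of [12] is not available. The second is whether variation of the gains is itself a resource. Can a time-invariant system that no constant feedback decouples be decoupled by a periodic one? Freezing or averaging the gains does not settle this, because the decoupling conditions are nonlinear in the gains and involve their derivatives.

This article answers both questions for decoupling without a stability requirement. The first contribution, Theorem 1, solves Morgan's problem over any differential field of characteristic zero. No controllability or structural hypothesis is made. The couplings between hidden and observable states, which [12] handles by reconnecting chains and recomputing the invariants, are recorded in a single decreasing sequence of modules.

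The second contribution, Theorem 2, shows that in continuous time nothing is gained by a longer period, by aperiodic variation, or by smooth nonlinearity of the feedback. To our knowledge, Theorem 2 and the nonsquare time-varying case of Theorem 1 are new. For constant coefficients, Theorem 1 is a different criterion for the problem of [6], and it is proved independently.

We use the module description of time-varying systems [13], the reduction of polynomial bases [14], and the algebraic view of state feedback in [15]. The inequalities are related to the dominance conditions of [16] and have the form of Rado's condition for independent transversals [17]. The main new step, Lemma 1, shows that they suffice even though the vectors to be selected are tied together in chains.

## II. Time-Varying Systems

Let $\mathrm K$ be a field of characteristic zero with a derivation $a\mapsto\dot a$. The cases of interest are the real constants, the real meromorphic functions on an interval, those on the real line with period $T$, and the real formal Laurent series in $t-t_0$. Consider the system

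$$\dot x=Ax+Bu,\qquad y=Cx+Du \tag{1}$$

with $n$ states, $m$ inputs, $p\le m$ outputs, and matrices over $\mathrm K$. Put $q:=m-p$.

Let $\mathrm K[s]$ be the ring of differential operators, in which $sa=as+\dot a$. Let $\mathrm L$ be the skew field of formal series $\sum_{k\le d}a_ks^k$, and write $z:=s^{-1}$. The series of degree at most zero are called *proper* and form a ring $\mathrm O$. Those in $z\mathrm O$ are *strictly proper*. We have

$$\mathrm L=\mathrm K[s]\oplus z\mathrm O,\qquad z^k\mathrm O=\mathrm Oz^k,\qquad \deg(s^ka-as^k)<k\quad(a\in\mathrm K). \tag{2}$$

The elements of $\mathrm L^m$ are rows, scalars act on the left, and all dimensions are taken over $\mathrm K$.

The input-to-state operator and the *transfer operator* of (1) are

$$X:=(sI-A)^{-1}B,\qquad W:=CX+D.$$

The first is strictly proper and the second is proper. We denote the rows of $W$ by $w_1,\dots,w_p$. For meromorphic coefficients, on an interval free of poles, the coefficients of $CX$ are, up to sign, the derivatives of the impulse response $h(t,\tau)$ with respect to $\tau$ at $\tau=t$. An entry of $W$ therefore vanishes exactly when the corresponding input does not affect the corresponding output.

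The *system module* is

$$\mathcal M:=\mathrm K^nX+\mathrm K[s]^m\subset \mathrm L^m .$$

It is a $\mathrm K[s]$-module because $sX=AX+B$, and it contains every $w_i$. By (2),

$$\mathcal M\cap z\mathrm O^m=\mathrm K^nX,\qquad \mathcal M+z\mathrm O^m=\mathrm L^m. \tag{3}$$

## III. Chains in a Finite Module

Every nonzero element of $\mathrm L$ is a power of $z$ times a unit of $\mathrm O$. Elimination with pivots of greatest degree thus gives the Smith form over $\mathrm O$, as in the commutative case. We use the following standard consequences.

A finitely generated $\mathrm O$-module $\Lambda\subset\mathrm L^m$ is free. Rows form a basis of $\Lambda$ if and only if their classes form a basis of $\Lambda/z\Lambda$ over $\mathrm K$.

An $\mathrm O$-module $Q$ of finite dimension is a direct sum of cyclic modules. The *order* of $e\in Q$ is the least $\omega\ge0$ with $z^\omega e=0$, and $e,ze,\dots,z^{\omega-1}e$ is then a basis of $\mathrm Oe$ over $\mathrm K$. By (2), both $z^kQ$ and $Q[k]:=\{e\in Q\mid z^ke=0\}$ are submodules.

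Let $\Gamma_1,\Gamma_2,\dots$ be additive subgroups of such a module $Q$ that satisfy, for every $\nu\ge1$,

- (P1) $\Gamma_\nu$ is closed under multiplication by $s^{\nu-1}az^{\nu-1}$, $a\in\mathrm K$;
- (P2) $\Gamma_{\nu+1}+z\Gamma_{\nu+1}\subset\Gamma_\nu$;
- (P3) $Q=\Gamma_\nu+Q[\nu-1]$.

Put $\Gamma_0:=Q$, and let $Q_\nu$ be the submodule generated by $\Gamma_\nu$. Then $Q=Q_0=Q_1\supset Q_2\supset\cdots$. Properties (P1)–(P3) pass to every quotient of $Q$.

*Lemma 1*: Assume (P1)–(P3), and let $\mu_1\ge\dots\ge\mu_q\ge0$ be integers. There exist $\gamma_j\in\Gamma_{\mu_j}$ such that the chains

$$z^k\gamma_j,\qquad 0\le k<\mu_j,\quad j=1,\dots,q \tag{4}$$

span $Q$ over $\mathrm K$ if and only if

$$\dim \frac{Q}{z^{k_1}Q_{\mu_1}+\dots+z^{k_l}Q_{\mu_l}}\ \le\ k_1+\dots+k_l+\mu_{l+1}+\dots+\mu_q \tag{5}$$

for all $l=0,1,\dots,q$ and all integers $k_1,\dots,k_l\ge0$.

*Proof*: For the necessity, note that $z^k\gamma_j$ vanishes in the quotient in (5) when $j\le l$ and $k\ge k_j$. The right side of (5) bounds the number of remaining elements of (4).

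For the sufficiency, delete the zero entries of the list and use induction on $q$. If $q=0$, then (5) says that $Q=0$. Let $q\ge1$. We shall find one chain that spans a submodule, in such a way that (5) holds in the quotient for the other chains.

*Choice of the chain.* Write $Q=\bigoplus_i\mathrm Oe_i$ with orders $\omega_1\ge\omega_2\ge\cdots$, padded with zeros. The case $l=0$ of (5) gives $\sum\omega_i\le\sum\mu_i$. Hence there is a least $j\le q$ with $\omega_j\le\mu_j$.

For $i<j$ we have $\omega_i>\mu_i$. By (P3), we can replace $e_i$ with an element of $\Gamma_{\mu_i}$ without changing $z^{\omega_i-1}e_i$. The resulting map $\bigoplus_i\mathrm O/z^{\omega_i}\mathrm O\to Q$ is unchanged on the kernel of $z$. It is therefore injective, and bijective by dimension. We may thus assume that

$$e_i\in Q_{\mu_i}\subset Q_{\mu_j},\qquad i<j. \tag{6}$$

Put $\nu:=\mu_j$ and $P:=Q_\nu\cap Q[\nu]$. Since $e_i\in Q[\nu]$ for $i\ge j$, (6) implies

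$$Q_\nu=P+\sum_{i<j}\mathrm Oe_i. \tag{7}$$

*Choice of its generator.* Let $\Gamma:=\Gamma_\nu\cap Q[\nu]$, and let $P_0$ be the submodule generated by $\Gamma$. We claim that $P_0=P$.

By (P3) at $\nu+1$ and by (P2), any $\gamma\in\Gamma_\nu$ can be written as $\gamma'+\gamma''$ with $\gamma'\in\Gamma_{\nu+1}$ and $\gamma''\in\Gamma$. Then $z\gamma\in\Gamma_\nu+P_0$, again by (P2). So $\Gamma_\nu+P_0$ is closed under $z$ and under the scalars in (P1). Modulo any power of $z$, these generate $\mathrm O$, because conjugation by $s^{\nu-1}$ is an automorphism of $\mathrm O$ that fixes $z$. Thus $\Gamma_\nu+P_0=Q_\nu$. Intersecting with $Q[\nu]\supset P_0$ proves the claim.

Now consider the submodules

$$S=\sum_{i\le l,\ i\ne j}z^{k_i}Q_{\mu_i}. \tag{8}$$

There are finitely many of them, since $z$ is nilpotent on $Q$. For each one, let $d=d(S)\le\nu$ be the least nonnegative integer with $z^dP\subset S$. If $d>0$, the claim shows that the elements $\gamma\in\Gamma$ with $z^{d-1}\gamma\in S$ form a proper subspace of $\Gamma$ over the rationals. A rational vector space is not a finite union of proper subspaces. Hence one element $\gamma_j\in\Gamma$ satisfies

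$$\dim\,(S+\mathrm O\gamma_j)/S=d(S)$$

for every $S$ in (8). Since $z^\nu\gamma_j=0$, its chain spans $\mathrm O\gamma_j$.

*The inequalities in the quotient.* Condition (5), for $Q/\mathrm O\gamma_j$ and the list with $\mu_j$ removed, now reads

$$\dim Q/S\ \le\ d+\sum_{i\le l,\ i\ne j}k_i+\sum_{i>l,\ i\ne j}\mu_i. \tag{9}$$

The values $l=j-1$ and $l=j$ give the same inequality, so two cases remain.

Suppose that $l\ge j$. Set $k_i':=\min(k_i,d)$ for $i<j$, $k_j':=d$, and $k_i':=k_i$ for $j<i\le l$. By (7) and the inclusions $Q_{\mu_i}\subset Q_\nu$ for $i<j$,

$$S':=\sum_{i\le l}z^{k_i'}Q_{\mu_i}=S+z^dQ_\nu=S+\sum_{i<j}\mathrm Oz^de_i .$$

By (6), $z^{k_i}e_i\in S$ for $i<j$. Hence $\dim S'/S\le\sum_{i<j}(k_i-k_i')$. Adding this to (5), written for $S'$, gives (9).

Suppose that $l\le j-2$. Then $S$ contains $\mathrm Oz^{k_i}e_i$ for $i\le l$, and this module has dimension at least $\mu_i-k_i$. Moreover, $l+1<j$, so $\mathrm Oe_{l+1}\cap Q[\nu]$ is a cyclic submodule of $P$ of dimension $\nu$. Its image under $z^d$ lies in $S$ and has dimension $\nu-d$. These submodules belong to different direct summands of $Q$, so

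$$\dim S\ge\sum_{i\le l}(\mu_i-k_i)+\mu_j-d .$$

Together with $\dim Q\le\sum\mu_i$, this gives (9).

The induction hypothesis provides the other chains in $Q/\mathrm O\gamma_j$. Lifting their generators to the groups $\Gamma_{\mu_i}$ completes the proof. □

## IV. Problem Formulation

We apply to (1) the static state feedback

$$u=Fx+Gv \tag{10}$$

where $v$ has $p$ components. The feedback is *nonregular* when $m>p$. The closed-loop transfer operator is $WZ$, where

$$Z:=(I-FX)^{-1}G. \tag{11}$$

*The Decoupling Problem over* $\mathrm K$: Find $F$ and $G$ with entries in $\mathrm K$ such that $WZ$ is diagonal and nonsingular. □

The $i$th diagonal entry of $WZ$ is then $z^{r_i}$ times a unit of $\mathrm O$. We call $r:=(r_1,\dots,r_p)$ the list of *orders* of the solution. The rows $s^kw_iZ$, $0\le k<r_i$, are independent, strictly proper, and contained in the module of the closed-loop system. Applying (3) to that system gives

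$$r_1+\dots+r_p\le n. \tag{12}$$

No stability requirement is made. If $\mathrm K$ consists of meromorphic functions, a solution is a control law on every interval free of poles. In the periodic case, this excludes finitely many instants per period. Such instants occur already for square systems, where the decoupling matrix may lose rank.

## V. Decoupling Invariants

Fix a list $r$ of $p$ nonnegative integers. We associate the following objects with (1) and $r$.

(1) Form the free $\mathrm O$-module of rank $m$

$$\Lambda:=\mathrm O^m+\sum_{i=1}^p\mathrm Os^{r_i}w_i .$$

The list $r$ is *admissible* if the rows $s^{r_i}w_i$ are independent modulo $z\Lambda$, that is, if they are part of a basis of $\Lambda$.

(2) For $\nu\ge0$, put $\mathcal M_\nu:=\mathcal M\cap z^\nu\Lambda$. By (3), these spaces have finite dimension. They decrease and have zero intersection, so they vanish for large $\nu$.

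(3) For admissible $r$, the space

$$V:=\Lambda\Big/\Big(z\Lambda+\sum_i\mathrm Os^{r_i}w_i\Big)$$

has dimension $q$. Let $V_\nu$ be the image of $s^\nu\mathcal M_\nu$ in $V$. It is a subspace by (2). We have $V_0=V$ by (3), and $V_{\nu+1}\subset V_\nu$ because $s\mathcal M_{\nu+1}\subset\mathcal M_\nu$. We call

$$\sigma_j:=\max\{\nu\mid\dim V_\nu\ge j\},\qquad j=1,\dots,q \tag{13}$$

the *available lengths*. For a nonincreasing list $\mu$, the space $V$ has a basis whose $j$th member lies in $V_{\mu_j}$ if and only if $\mu_j\le\sigma_j$ for all $j$. We write this as $\mu\le\sigma$.

(4) Define the *defect module*

$$Q:=z\Lambda/z\mathrm O^m. \tag{14}$$

Let $\Gamma_\nu$ be the image of $s^{\nu-1}\mathcal M_\nu$ in $Q$, and let $Q_\nu$ be the submodule it generates. By (3), $\Gamma_0=Q$.

The module $Q$ is spanned by the classes of $s^kw_i$, $0\le k<r_i$. It measures the output derivatives that must become functions of the state and are not so in the open loop. The submodule $Q_\nu$ is the part of this defect to which a chain of $\nu$ integrators has access.

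*Lemma 2*: The groups $\Gamma_\nu$ satisfy (P1)–(P3).

*Proof*: Property (P1) holds because $\mathcal M_\nu$ is a vector space over $\mathrm K$. Property (P2) holds because $sg$ and $g$ both lie in $\mathcal M_\nu$ when $g\in\mathcal M_{\nu+1}$.

For (P3), let $\nu\ge1$. Modulo $z\mathrm O^m$, a row of $z^\nu\Lambda$ equals $\sum c_iw_i$ with $\deg c_i\le r_i-\nu$. The rows $w_i$ are proper, so replacing each $c_i$ with its polynomial part does not change the class. The new row lies in $\mathcal M_\nu$. Thus $z^\nu\Lambda$ and $\mathcal M_\nu$ have the same image in $Q$. This says that $z^{\nu-1}Q=z^{\nu-1}\Gamma_\nu$, which is (P3). □

## VI. Solvability

*Theorem 1*: The Decoupling Problem over $\mathrm K$ has a solution with orders $r$ if and only if $r$ is admissible and there is a list of integers $\mu_1\ge\dots\ge\mu_q\ge0$ such that $\mu\le\sigma$ and

$$\dim \frac{Q}{z^{k_1}Q_{\mu_1}+\dots+z^{k_l}Q_{\mu_l}}\ \le\ k_1+\dots+k_l+\mu_{l+1}+\dots+\mu_q \tag{15}$$

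for all $l=0,1,\dots,q$ and all integers $k_1,\dots,k_l\ge0$. In that case, the feedback can be chosen so that $WZ=\operatorname{diag}(z^{r_1},\dots,z^{r_p})$.

*Proof*: We begin with the necessity. Let (10) be a solution with orders $r$. Then $G$ has rank $p$, so there is an invertible matrix $H$ over $\mathrm K$ with $HG=\begin{bmatrix}I\\0\end{bmatrix}$. The matrix $U:=H(I-FX)$ is invertible over $\mathrm O$, its rows lie in $\mathcal M$, and $UZ=\begin{bmatrix}I\\0\end{bmatrix}$. Let $\eta$ consist of the last $q$ rows of $U$. Then

$$N:=\{w\in\mathrm L^m\mid wZ=0\}=\mathrm L^q\eta,\qquad \mathrm O^mZ=\mathrm O^p .$$

The rows $s^{r_i}w_iZ$ form a basis of $\mathrm O^p$. Hence $\Lambda Z=\mathrm O^p$ and

$$\Lambda=(N\cap\Lambda)\oplus\bigoplus_i\mathrm Os^{r_i}w_i,\qquad \Lambda=(N\cap\Lambda)+\mathrm O^m. \tag{16}$$

In particular, $r$ is admissible.

Let $\mathcal N:=\mathrm K[s]^q\eta\subset\mathcal M$. Consider the bases $g_1,\dots,g_q$ of $\mathcal N$ that lie in $\mathcal M_0$; the rows of $\eta$ form one. For such a basis, let $\mu_j$ be the greatest $\nu$ with $g_j\in\mathcal M_\nu$. Choose the basis to maximize $\sum\mu_j$, and number it so that $\mu$ is nonincreasing.

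The rows $s^{\mu_j}g_j$ are independent modulo $z\Lambda$. Indeed, suppose that $\sum_{j\le i}a_js^{\mu_j}g_j\in z\Lambda$ with $a_j\in\mathrm K$ and $a_i\ne0$. By (2), the row $\sum_{j\le i}a_js^{\mu_j-\mu_i}g_j$ lies in $\mathcal M_{\mu_i+1}$. It can replace $g_i$ in the basis, which contradicts maximality.

The rows $s^{\mu_j}g_j$ are therefore a basis of $N\cap\Lambda$, and (16) yields:

(a) *the classes of $s^{\mu_j}g_j$, $j=1,\dots,q$, form a basis of $V$.*

It also follows that $\mathcal N\cap z\Lambda$ is spanned over $\mathrm K$ by the rows $s^kg_j$ with $0\le k<\mu_j$. Now $N=\mathcal N+z\mathrm O^q\eta$ and $z\mathrm O^q\eta\subset z\mathrm O^m\subset z\Lambda$. Multiplying the second identity in (16) by $z$, we obtain

$$z\Lambda=(N\cap z\Lambda)+z\mathrm O^m=(\mathcal N\cap z\Lambda)+z\mathrm O^m .$$

In other words:

(b) *the classes of $s^kg_j$, $0\le k<\mu_j$, $j=1,\dots,q$, span $Q$.*

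Statement (a) gives $\mu\le\sigma$. The classes in (b) are the chains (4), where $\gamma_j\in\Gamma_{\mu_j}$ is the class of $s^{\mu_j-1}g_j$. So (15) follows from Lemmas 1 and 2.

We turn to the sufficiency. Since $\mu\le\sigma$, there are rows $g_j'\in\mathcal M_{\mu_j}$ that satisfy (a). By Lemmas 1 and 2, there are rows $g_j''\in\mathcal M_{\mu_j}$ that satisfy (b). Put $g_j:=\lambda g_j'+g_j''$ with $\lambda$ an integer. Then (a) is the nonvanishing of a determinant, which is a polynomial in $\lambda$ with a nonzero coefficient of $\lambda^q$. Statement (b) follows from the nonvanishing of a minor, which is a polynomial in $\lambda$ with a nonzero constant term. We fix $\lambda$ so that both hold.

By (a) and admissibility, the rows $s^{r_i}w_i$ and $s^{\mu_j}g_j$ together form a basis of $\Lambda$. Every row of $\Lambda$ is thus a $\mathrm K$-linear combination of them plus a row of $z\Lambda$. Put $\mathcal N:=\sum_j\mathrm K[s]g_j\subset\mathcal M$. By (b), $z\Lambda\subset\mathcal N+z\mathrm O^m$. Therefore

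$$\Lambda\subset\sum_i\mathrm Ks^{r_i}w_i+\mathcal N+z\mathrm O^m .$$

Apply this inclusion to the rows of the $m\times m$ identity matrix. With $\Delta:=\operatorname{diag}(s^{r_i})$, we get

$$I=G\Delta W+Y+E \tag{17}$$

where $G$ is a matrix over $\mathrm K$, the rows of $Y$ lie in $\mathcal N$, and $E$ is strictly proper. The rows of the other three terms of (17) lie in $\mathcal M$, hence so do those of $E$. By (3), $E=FX$ for a matrix $F$ over $\mathrm K$.

The rows $s^{r_i}w_i$ and $g_j$ form a basis of $\mathrm L^m$. There is thus an $m\times p$ matrix $Z$ over $\mathrm L$ with $\Delta WZ=I$ and $g_jZ=0$ for all $j$. Multiplying (17) on the right by $Z$ gives $(I-FX)Z=G$. So $Z$ is the operator (11) of the feedback $(F,G)$, and $WZ=\Delta^{-1}$. □

The test is finite. By (12), we need only consider lists with $\sum r_i\le n$. Then $\dim Q\le n$, so the values $k_j\le n$ suffice in (15). Furthermore, $\sigma_j\le\dim\mathcal M_1\le2n$, because a nonzero $g\in\mathcal M_\nu$ gives $\nu$ independent rows $g,\dots,s^{\nu-1}g$ in $\mathcal M_1$. For fixed $m$, the number of inequalities to be examined is therefore polynomial in $n$. None of them contains an unknown gain.

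For a square system, (15) reduces to $Q=0$, and we recover the nonsingularity of the decoupling matrix [2], [9].

When the inequalities fail, the amount by which they fail is the number of integrators that are missing. This answers, for row-by-row decoupling without stability, the least-order question that goes back to [18]. A *dynamic state feedback of order $h$* is a static feedback applied to (1) augmented with $h$ integrators $\dot\xi=u_0$.

*Corollary 1*: For admissible $r$ and a nonincreasing list $0\le\mu\le\sigma$, let $h(r,\mu)$ be the greatest value of the left side of (15) minus its right side. The least order of a decoupling dynamic state feedback over $\mathrm K$ is the minimum of $h(r,\mu)$ over all such pairs. If no list is admissible, there is no such feedback.

*Proof*: Taking $l=q$ and all $k_j=0$ shows that $h(r,\mu)\ge0$. The augmentation replaces $\Lambda$ with $\Lambda\oplus\mathrm O^h$ and $\mathcal M$ with $\mathcal M\oplus(\mathrm Kz+\mathrm K[s])^h$. Admissibility, $Q$, and $Q_\nu$ are unchanged, while $\sigma$ acquires $h$ entries equal to one.

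Suppose that $h(r,\mu)\le h$ and that $\mu$ has $c$ positive entries. Insert $h$ ones after them. The inequalities with $l\le c$ then hold. For $l>c$, either some $k_j$ with $j>c$ is zero and the left side vanishes, or the inequality follows from the one with $l=c$. By Theorem 1, the augmented system can be decoupled.

Conversely, let a list satisfy Theorem 1 for the augmented system, and let the original $\sigma$ have $c$ positive entries. The entries of the list after the first $c$ sum to at most $h$. The first $c$ entries, padded with zeros, form a list $\mu\le\sigma$ that violates (15) by at most $h$ for $l\le c$. The violation for $l>c$ is no greater than that for $l=c$. Hence $h(r,\mu)\le h$. □

## VII. Periodic and Nonlinear Feedback

The conditions of Theorem 1 involve only the coefficients of the system. This has the following consequence.

*Theorem 2*: Consider a system (1) over $\mathrm K$ and a list $r$. Suppose that one of the following holds.

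(i) The Decoupling Problem has a solution with orders $r$ over some differential field extension $\mathrm K'$ of $\mathrm K$.

(ii) The field $\mathrm K$ consists of real meromorphic functions on an open interval $J$. There is a $C^\infty$ feedback $u=\alpha(t,x,v)$, defined on a nonempty open set $\Omega\subset J\times\mathrm R^n\times\mathrm R^p$ on which (1) has no poles, such that

$$y_i^{(r_i)}=v_i,\qquad i=1,\dots,p \tag{18}$$

for all smooth inputs, along all closed-loop solutions that stay in $\Omega$.

Then there is a linear feedback (10) over $\mathrm K$ with $WZ=\operatorname{diag}(z^{r_1},\dots,z^{r_p})$.

*Proof*: Assume (i). We show that the data in Theorem 1 are the same over both fields. Primes denote the objects formed over $\mathrm K'$.

A basis $b_1,\dots,b_m$ of $\Lambda$ is also a basis of $\Lambda'$. Each row has a unique expansion $\sum a_{ki}z^kb_i$, and for a row of $\mathrm L^m$ the coefficients are the same over both fields. Membership in $z^\nu\Lambda'$ means that the coefficients with $k<\nu$ vanish. Since $\mathcal M$ spans $\mathcal M'$ over $\mathrm K'$, the space $\mathcal M_\nu'$ is defined by linear equations over $\mathrm K$. It is therefore spanned by $\mathcal M_\nu$.

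Admissibility and $\dim V_\nu$ are determined by ranks of the coefficients $a_{0i}$ of the rows $s^{r_i}w_i$ and $s^\nu g$, where $g$ runs through a basis of $\mathcal M_\nu$. For the left side of (15), choose $c$ with $z^c\Lambda\subset z\mathrm O^m$. The quotient in (15) is the quotient of $z\Lambda/z^c\Lambda$ by the span of the rows of $z^kI$, $k\ge1$, and of the rows $z^ks^{\mu_j-1}g$, where $j\le l$, $k\ge k_j$, and $g$ runs through a basis of $\mathcal M_{\mu_j}$. Its dimension is again determined by the rank of a finite matrix over $\mathrm K$.

Ranks do not change under field extension. The necessity part of Theorem 1 over $\mathrm K'$ and its sufficiency part over $\mathrm K$ now give the result.

Assume (ii). Take $(t_0,x_0,v_0)\in\Omega$ and the solution through it with constant input $v_0$. Let $F(t)$ and $G(t)$ be the partial derivatives of $\alpha$ with respect to $x$ and $v$ along this solution. Differentiate (18) with respect to the initial state and the input. It follows that, near $t_0$, the linear closed-loop system $(A_c,B_c,C_c,D_c)$ produced by $F(t)$ and $G(t)$ also satisfies (18), for all initial states and smooth inputs.

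For this system, $y^{(k)}=C_kx+P_kv$, where

$$C_0=C_c,\quad P_0=D_c,\quad C_{k+1}=\dot C_k+C_kA_c,\quad P_{k+1}=sP_k+C_kB_c. \tag{19}$$

At any instant, the state and finitely many derivatives of $v$ can be prescribed freely. Hence the $i$th row of $C_{r_i}$ vanishes identically near $t_0$, and the $i$th row of $P_{r_i}$ is the $i$th unit row.

Replace all functions by their formal Taylor series at $t_0$. This preserves (19) and the two identities just found. We obtain a feedback over the field $\mathrm K'$ of formal Laurent series in $t-t_0$, which contains $\mathrm K$. By induction from (19), its closed-loop transfer operator $W_c$ satisfies

$$s^kW_c=C_k(sI-A_c)^{-1}B_c+P_k .$$

Thus $W_c=\operatorname{diag}(z^{r_i})$, and (i) holds. □

Equation (18) is the usual normal form of a decoupled system. Any closed loop with a vector relative degree can be brought to it locally by a further regular feedback.

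With $\mathrm K=\mathrm R$, Theorem 2 says that periodic, time-varying, and smooth nonlinear feedback decouple no more time-invariant systems than constant linear feedback does, and attain no new orders. With $\mathrm K$ the $T$-periodic meromorphic functions, it says that meromorphic gains of period $T$ always suffice for a system of period $T$. Applied to the augmented system, it shows that none of these larger classes lowers the least order in Corollary 1.

## VIII. Examples

We identify each signal with the row that expresses it in terms of $u$. The following observation gives the invariants. Suppose that $\mathcal M$ has a basis $b_1,\dots,b_m$ over $\mathrm K[s]$ such that the rows $s^{\kappa_i}b_i$ form a basis of $\Lambda$. Then $\mathcal M_\nu$ is spanned by the rows $s^kb_i$ with $0\le k\le\kappa_i-\nu$. Hence $V_\nu$ and $Q_\nu$ are generated by the classes of $s^{\kappa_i}b_i$ and $s^{\kappa_i-1}b_i$, respectively, with $\kappa_i\ge\nu$.

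*Example 1* (a coupling decides solvability): For $\theta\in\mathrm K$, consider the system with eight states and six inputs

$$\begin{gathered}
x_1^{(3)}=u_2,\quad \dot x_2=u_4,\quad \ddot\xi_1=u_5,\quad \dot\xi_2=\xi_3+\theta u_3,\quad \dot\xi_3=u_6,\\
y_1=u_1,\quad y_2=u_1+x_1,\quad y_3=u_3,\quad y_4=u_3+x_2 .
\end{gathered}$$

The rows $u_2=s^3(y_2-y_1)$ and $u_4=s(y_4-y_3)$ lie in $\Lambda$. Admissibility therefore requires $r_1,r_2\ge3$ and $r_3,r_4\ge1$, and (12) leaves only $r=(3,3,1,1)$.

The observation applies to the basis $y_1,\dots,y_4,\xi_1,\xi_2$ with $\kappa=(3,3,1,1,2,2)$. Let $e_1$ and $e_2$ be the classes of $s^2u_1$ and $u_3$, which have orders 3 and 1. Then

$$\sigma=(2,2),\qquad Q=\mathrm Oe_1\oplus\mathrm Oe_2,\qquad Q_2=\mathrm Oe_1+\mathrm O\theta e_2 .$$

The inequality with $l=0$ forces $\mu=(2,2)$.

If $\theta=0$, then (15) fails for $l=2$ and $k_1=k_2=0$. By Theorem 2, no smooth static feedback achieves (18), whether time-varying, nonlinear, or both.

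If $\theta\ne0$, then $Q_2=Q$ and all the inequalities hold. A decoupling feedback is

$$\begin{gathered}
u_1=\xi_2,\quad u_2=v_2-v_1,\quad u_3=(\xi_1-\xi_3)/\theta,\quad u_4=v_4-v_3,\\
u_5=v_1,\quad u_6=\dot\xi_1-\dot\theta u_3-\theta v_3 .
\end{gathered}$$

For $\theta=2+\cos t$, it is periodic and has no real poles.

The systems with $\theta=0$ and $\theta=1$ have the same transfer function, and their unobservable subsystems have the same reachability indices. These data alone cannot decide solvability. The difference is recorded by $Q_2$. □

*Example 2* (with stability, periodic feedback helps): Let $h\ge1$ and $p=2h+1$. Consider the time-invariant system

$$\dot y_i=u_i\ \ (i=1,\dots,p),\qquad \dot x_0=y_1+\dots+y_p,\qquad \ddot\xi_j=u_{p+j}\ \ (j=1,\dots,h).$$

Suppose that a constant dynamic state feedback of order $h'<h$ decouples it with internal stability. Each constant $v$ then determines an equilibrium, which depends linearly on $v$. At this equilibrium, all inputs and all $\dot\xi_j$ vanish, and $\sum y_i=0$. The last identity holds for every $v$ and the static gain is diagonal, so $y=0$.

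The equilibria thus lie in a space of dimension $1+h+h'<p$. Some $v\ne0$ produces the zero state and the zero input, whence $Gv=0$. This contradicts the nonsingularity of the closed-loop transfer function.

A periodic *static* feedback succeeds. Define new state variables $f_1,\dots,f_p$ by $x_0=\sum f_i$ and

$$\begin{aligned}
\xi_j&=f_{2j-1}\cos t+f_{2j}\sin t,\\
\dot\xi_j&=(y_{2j-1}+f_{2j})\cos t+(y_{2j}-f_{2j-1})\sin t .
\end{aligned}$$

The change of coordinates to $(f,y)$ is periodic and invertible for all $t$. Apply

$$\begin{aligned}
u_i&=v_i-f_i-2y_i,\qquad i=1,\dots,p,\\
u_{p+j}&=(u_{2j-1}-f_{2j-1}+2y_{2j})\cos t+(u_{2j}-f_{2j}-2y_{2j-1})\sin t .
\end{aligned}$$

The closed-loop system is $\dot f_i=y_i$, $\dot y_i=v_i-f_i-2y_i$. It is exponentially stable and has the transfer function $s(s+1)^{-2}I$. When stability is required, periodic gains can therefore save arbitrarily many integrators. □

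*Example 3* (in discrete time, periodic feedback helps): Let $z$ now denote the unit delay. For constant systems and constant feedback the algebra is unchanged, so Theorem 1 applies with $\mathrm K=\mathrm R$. Consider

$$y_1=u_1,\quad y_2=u_1+z^{14}u_2,\quad y_3=u_3,\quad y_4=u_3+z^2u_4$$

together with four unobservable delay lines of lengths $7,5,4,1$, fed by $u_5,u_6,u_7,u_8$. Here $n=33$.

As in Example 1, a solution requires $r_1,r_2\ge14$ and $r_3,r_4\ge2$. Thus $\sum r_i=32+d$ with $d\in\{0,1\}$. We find $\sigma=(7,5,4,1)$ and $\dim Q=16+d$. The inequality with $l=0$ gives $\mu_3\ge3+d$, which exceeds both $r_3$ and $r_4$. Consequently,

$$\dim Q/Q_{\mu_3}=r_3+r_4-2\ge2>\mu_4$$

and (15) fails for $l=3$ and $k_1=k_2=k_3=0$. No constant feedback decouples the system.

Now set $u_2=v_2-v_1$ and $u_4=v_4-v_3$, and choose the other inputs as follows.

| | $u_1(t)$ | $u_3(t)$ | $u_5(t)$ | $u_6(t)$ | $u_7(t)$ | $u_8(t)$ |
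|---|---|---|---|---|---|---|
| $t$ even | $u_5(t-7)$ | $u_7(t-2)$ | $v_1(t)$ | $u_6(t-5)$ | $v_3(t)$ | $u_8(t-1)$ |
| $t$ odd | $u_6(t-5)$ | $u_8(t-1)$ | $u_5(t-7)$ | $u_7(t-4)$ | $v_1(t)$ | $v_3(t)$ |

Every past input in the table is a current state variable, so this is a static state feedback of period two. Following the samples through the lines gives $u_1(t)=v_1(t-14)$ and $u_3(t)=v_3(t-2)$ for both parities. The closed-loop system is deadbeat, and its transfer function is $\operatorname{diag}(z^{14},z^{14},z^2,z^2)$.

Theorem 2 therefore has no discrete-time counterpart. In the setting of [12], requiring the feedback to have the period of the system is a genuine restriction. □

## References

[1] B. S. Morgan, "The synthesis of linear multivariable systems by state-variable feedback," *IEEE Trans. Autom. Control*, vol. 9, pp. 405–411, 1964.

[2] P. L. Falb and W. A. Wolovich, "Decoupling in the design and synthesis of multivariable control systems," *IEEE Trans. Autom. Control*, vol. 12, pp. 651–659, 1967.

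[3] J. Descusse, J. F. Lafay, and M. Malabre, "Solution to Morgan's problem," *IEEE Trans. Autom. Control*, vol. 33, pp. 732–739, 1988.

[4] A. N. Herrera and J. F. Lafay, "New results about Morgan's problem," *IEEE Trans. Autom. Control*, vol. 38, pp. 1834–1838, 1993.

[5] P. Zagalak, J. F. Lafay, and A. N. Herrera, "The row-by-row decoupling via state feedback: A polynomial approach," *Automatica*, vol. 29, pp. 1491–1499, 1993.

[6] V. Kučera, "Diagonal decoupling of linear systems by static-state feedback," *IEEE Trans. Autom. Control*, vol. 62, pp. 6250–6265, 2017.

[7] D. Vafiadis, "A matrix pencil approach to the Morgan's problem," arXiv:2401.07157, 2024.

[8] Q. Xiao, "Solution to Morgan's problem," arXiv:2201.02908, 2022.

[9] W. A. Porter, "Decoupling of and inverses for time-varying linear systems," *IEEE Trans. Autom. Control*, vol. 14, pp. 378–380, 1969.

[10] E. Freund, "Design of time-variable multivariable systems by decoupling and by the inverse," *IEEE Trans. Autom. Control*, vol. 16, pp. 183–185, 1971.

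[11] A. Glumineau and C. H. Moog, "Nonlinear Morgan's problem: Case of $(p+1)$ inputs and $p$ outputs," *IEEE Trans. Autom. Control*, vol. 37, pp. 1067–1072, 1992.

[12] V. Kučera, "Decoupling periodic systems: An algebraic approach," *IEEE Trans. Autom. Control*, 2025; arXiv:2505.23616.

[13] M. Fliess, "Some basic structural properties of generalized linear systems," *Syst. Control Lett.*, vol. 15, pp. 391–396, 1990.

[14] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, pp. 493–520, 1975.

[15] M. L. J. Hautus and M. Heymann, "Linear feedback—an algebraic approach," *SIAM J. Control Optim.*, vol. 16, pp. 83–105, 1978.

[16] J. J. Loiseau, "Sur la modification de la structure à l'infini par retour d'état statique," *SIAM J. Control Optim.*, vol. 26, pp. 251–273, 1988.

[17] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, pp. 83–89, 1942.

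[18] A. S. Morse and W. M. Wonham, "Decoupling and pole assignment by dynamic compensation," *SIAM J. Control*, vol. 8, pp. 317–337, 1970.
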